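# On the evaluation complexity of derivative-free convex optimization with separable structure

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the minimization of a Lipschitz convex function $f_1(x_1)+\cdots+f_m(x_m)$, with blocks of at most $d$ variables, over a known compact convex set of dimension $r$. Only values of the sum are available, and they may be requested at slightly infeasible points. We give a randomized algorithm that finds a feasible $\varepsilon$-minimizer with $\widetilde O(rd)$ evaluations, where the number of blocks and the accuracy enter only through logarithms. For blocks of equal size, earlier methods give $\widetilde O(\min\{r^2,md^2\})$. The algorithm tolerates adversarial evaluation errors of size $\varepsilon$ divided by a polynomial in the number of variables and in $\log(1/\varepsilon)$. Conversely, for all $d\leqslant r$, there are normalized problems on which $\Omega(rd)$ evaluations are necessary if $\varepsilon$ is polynomially small in $r$ and errors of size $\varepsilon^{3/2}$ are allowed. With exact values and small $\varepsilon$, at least $r$ evaluations are necessary on every feasible set. Only evaluations are counted, not arithmetic operations.

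**Keywords** derivative-free optimization, separable optimization, constrained optimization, evaluation complexity, lower bounds

**MSC(2020)** 90C56, 90C25, 90C60, 65K05

## 1 Introduction

This paper is concerned with the problem

$$\min\ f(x)=\sum_{i=1}^m f_i(x_i)\qquad\text{s.t.}\quad x=(x_1,\dots,x_m)\in C, \tag{1.1}$$

where the $f_i:\mathbb R^{n_i}\to\mathbb R$ are convex and possibly nonsmooth, $n_i\leqslant d$, and $N=\sum_i n_i$. The set $C\subset\mathbb R^N$ is known, compact and convex. Its dimension $r$ is much smaller than $N$ when there are many equality constraints. The only information on the objective comes from a black box returning approximate values of the total $f(x)$.

Xue and Sun [21] proposed a derivative-free trust region method for two smooth blocks coupled by known equality constraints. Their method samples the objective outside the feasible set, and their analysis is asymptotic. It leaves open how many evaluations the structure actually saves. There are two sources of savings: the constraints reduce the number of degrees of freedom, and separability reduces the number of variables that interact. The difficulty is to use both, since eliminating the constraints destroys separability.

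Existing methods fall into two classes, according to the source they use. The first class works in the affine hull of $C$ and ignores the blocks. Protasov [20] and Lee et al. [18] obtain $\widetilde O(r^2)$ evaluations, where $\widetilde O$ hides logarithmic factors. Belloni et al. [2] allow errors of order $\varepsilon/r$ at a higher polynomial cost. Kerger [16] proved that deterministic methods need $\Omega(r^2/\log r)$ exact values for general convex functions.

The second class keeps a separate model of each block. It includes the interpolation method of Colson and Toint [8] and the scaling method of Hochbaum and Shanthikumar [12]. The strongest guarantees we know for nonsmooth, linearly coupled blocks are those of Dong et al. [9] and Ghadiri et al. [10]. If a subgradient of $f_i$ is charged $n_i$ evaluations, they give $\widetilde O(\sum_i n_i^2)$, which is at least linear in $m$. For sparse linear programs with explicit data, interior point methods give bounds of order $r^{3/2}$ in the different setting of communication complexity [11].

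We show that the two savings can be combined. For Lipschitz $f$, our randomized algorithm solves (1.1) to accuracy $\varepsilon$ with

$$\widetilde O(rd)$$

evaluations, made in a small neighborhood of $C$. The blocks can be far more numerous than the evaluations, in which case most of them are never examined individually. For example, take a separate convex cost on each pairwise difference of $n$ potentials. Then $m$ is of order $n^2$, $r=n-1$ and $d=1$, and the bound drops from $\widetilde O(n^2)$ to $\widetilde O(n)$.

We also prove a lower bound $\Omega(rd)$ for all $d\leqslant r$. It holds for polynomially small $\varepsilon$, at a level of evaluation error that the algorithm tolerates. As a by-product of the upper bound, we obtain an evaluation bound for weakly convex objectives under regular nonlinear equality constraints.

The algorithm compares the gradient at a trial point with the gradient at a stored point, called the anchor. The blockwise differences yield hinge functions whose sum is small near a minimizer. Penalizing one randomly chosen hinge shrinks the search region enough to pay for the variance of the random choice.

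Several ingredients are borrowed. Anchors and their random renewal come from variance reduction [14, 17], and sampling according to a difference appears in [5]. Exponential reweighting of a log-concave density on a shrinking region is used in [4]. The block is located by sketching techniques from [1, 6, 13]. Random perturbation as a way to justify finite differences is taken from [18]. Our hard instances hide a function behind a random linear system, an idea of Marsden et al. [19].

Section 2 develops the model, its sampled version and the difference quotients. Section 3 states the algorithm and Section 4 analyzes it. Section 5 contains the lower bounds, and Section 6 lists some open questions.

## 2 The localization framework and block sampling

Throughout, $\|\cdot\|$ is the Euclidean norm, $t_+=\max\{t,0\}$ and $f^*=\min_C f$.

**Assumption 2.1.** *The function $f$ is convex and $L$-Lipschitz on $\mathbb R^N$. The compact convex set $C$ has dimension $r\geqslant1$ and diameter at most $R$, and $0<\varepsilon\leqslant LR$. An evaluation at $x$ returns a number $\tilde f(x)$ with $|\tilde f(x)-f(x)|\leqslant\nu$. The error may depend on $f$ and on the whole past of the computation.*

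We restrict each $f_i$ to the affine hull of the projection of $C$ on block $i$, and discard blocks that are constant on $C$. Thus we may assume that each projection has full dimension $n_i\geqslant 1$.

### 2.1 Log-concave localization

The search region is described by a log-concave probability density $\mu$ on an $r$-dimensional compact convex set $K\subseteq C$. Let $\bar y$ be its mean, $\Sigma$ its covariance matrix, and $\Sigma_i$ the $i$-th diagonal block of $\Sigma$. Each $\Sigma_i$ is nonsingular. Put

$$\mathcal E_\mu(t)=\{\bar y+\Sigma^{1/2}\xi:\ \|\xi\|\leqslant t\},\qquad \|X\|_\mu=(\mathbb E_\mu X^2)^{1/2}.$$

We use two standard facts. By Borell's lemma [3], there is an absolute constant $\kappa\in(0,1]$ such that every affine function $X$ with $\|X\|_\mu>0$ satisfies

$$\mathbb E_\mu|X|\geqslant\kappa\|X\|_\mu,\qquad \mathbb E_\mu\exp\big(\kappa|X|/\|X\|_\mu\big)\leqslant2. \tag{2.1}$$

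If $\mu$ is uniform on $K$, then $K\subseteq\mathcal E_\mu(r+1)$ (see [15]). We write $\mathrm{KL}$ for relative entropy.

**Lemma 2.2.** *The following statements hold.*

(i) $\mathcal E_\mu(\kappa/2)\subseteq K$.

(ii) *If $\mathbb E_\mu e^{|\varphi|/s}\leqslant2$ and $0\leqslant\lambda\leqslant1/s$, then $\ln\mathbb E_\mu e^{-\lambda\varphi}\leqslant-\lambda\mathbb E_\mu\varphi+\lambda^2s^2$.*

(iii) *If $\mu_*$ is uniform on an $r$-dimensional compact convex set $C_*\subseteq K$, then*
$$C_*\subseteq\mathcal E_\mu\big((r+2)(\mathrm{KL}(\mu_*\|\mu)+1)/\kappa^2\big).$$

*Proof.* Call an affine function $X$ normalized if $\mathbb E_\mu X=0$ and $\|X\|_\mu=1$. Within the affine hull of $C$, the set $\mathcal E_\mu(t)$ is defined by the inequalities $X\leqslant t$ for all normalized $X$. For such $X$ we have $\max_KX\geqslant\mathbb E_\mu X_+\geqslant\kappa/2$. This gives (i) by separation.

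For (ii), the power series gives $e^{-\lambda\varphi}\leqslant1-\lambda\varphi+\lambda^2s^2(e^{|\varphi|/s}-1)$. Take expectations and use $\ln(1+t)\leqslant t$.

For (iii), let $X$ be normalized. The inequality $\mathbb E_{\mu_*}\varphi\leqslant\mathrm{KL}(\mu_*\|\mu)+\ln\mathbb E_\mu e^\varphi$ gives $\kappa\mathbb E_{\mu_*}|X|\leqslant\mathrm{KL}(\mu_*\|\mu)+1$. The two standard facts, applied to $\mu_*$, give
$$\max_{C_*}|X|\leqslant(r+2)\|X\|_{\mu_*}\leqslant(r+2)\mathbb E_{\mu_*}|X|/\kappa.\qquad\square$$

### 2.2 A model built from two gradients

Let $a\in C$ be the anchor and $y\in C$ the trial point, and suppose that $f$ is differentiable at both. Put $u=\nabla f(y)-\nabla f(a)$ and

$$X_i(z)=\langle u_i,z_i-y_i\rangle,\qquad Y(z)=\langle\nabla f(a),a-z\rangle,$$

$$w_i=\|\Sigma_i^{1/2}u_i\|,\qquad W=\sum_iw_i,\qquad B=\|Y\|_\mu .$$

Our model is the convex function

$$\mathcal L(z)=\langle\nabla f(y),z-y\rangle+\frac1{12}\sum_i(X_i(z))_++\frac1{12}|Y(z)|. \tag{2.2}$$

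For the analysis, let $\mu_*$ be a probability measure on points $z\in C$ with $f(z)\leqslant f^*+\varepsilon_*$. At a point $p\in C$ of differentiability, define

$$D(p)=\mathbb E_{z\sim\mu_*}\big[\langle\nabla f(p),p-z\rangle+\varepsilon_*\big].$$

By convexity, the expression in brackets is at least $f(p)-f^*$. In particular,

$$D(p)\geqslant f(p)-f^*\geqslant0. \tag{2.3}$$

The next lemma is the basis of the method. The mean of the model under $\mu$ grows with $W$, whereas its bound near a minimizer does not involve $W$.

**Lemma 2.3.** *We have*
$$\mathbb E_{\mu_*}\mathcal L\leqslant-D(y)+\tfrac16D(a)+2\varepsilon_*. \tag{2.4}$$
*If $y\in\mathcal E_\mu(\kappa/96)$, then also*
$$\mathbb E_\mu\mathcal L\geqslant\tfrac{\kappa}{48}(W+B). \tag{2.5}$$

*Proof.* Convexity of $f_i$ gives
$$\langle\nabla f_i(y_i),z_i-y_i\rangle\leqslant f_i(z_i)-f_i(y_i),\qquad \langle\nabla f_i(a_i),y_i-a_i\rangle\leqslant f_i(y_i)-f_i(a_i).$$
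Adding these inequalities, we obtain
$$X_i(z)\leqslant f_i(z_i)-f_i(a_i)-\langle\nabla f_i(a_i),z_i-a_i\rangle .$$
The right-hand side is nonnegative, so it also bounds $(X_i(z))_+$. Since $f(a)\geqslant f^*$, summation gives, on the support of $\mu_*$,
$$\sum_i(X_i(z))_+\leqslant f(z)-f(a)+Y(z)\leqslant Y(z)+\varepsilon_* .$$
Hence $\mathbb E_{\mu_*}\sum_i(X_i)_+\leqslant D(a)$. As $Y+\varepsilon_*\geqslant0$ there, we also have $\mathbb E_{\mu_*}|Y|\leqslant D(a)+\varepsilon_*$. The first term of (2.2) has mean $-D(y)+\varepsilon_*$, and (2.4) follows.

Let $\rho=\kappa/96$. If $y\in\mathcal E_\mu(\rho)$, then
$$|\mathbb E_\mu X_i|\leqslant\rho w_i,\qquad |Y(y)-Y(\bar y)|\leqslant\rho B. \tag{2.6}$$
The first term of (2.2) equals $\sum_iX_i(z)+Y(y)-Y(z)$, so its $\mu$-mean is at least $-\rho(W+B)$. By (2.1), $\mathbb E_\mu(X_i)_+\geqslant(\kappa-\rho)w_i/2$ and $\mathbb E_\mu|Y|\geqslant\kappa B$. Therefore $\mathbb E_\mu\mathcal L\geqslant(\kappa/24-2\rho)(W+B)$, which is (2.5). □

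### 2.3 Sampling one block

A *Cauchy direction* is a random vector $\zeta$ with blocks $\zeta_i=\Sigma_i^{1/2}\xi_i/|\gamma_i|$, where all $\xi_i\in\mathbb R^{n_i}$ and $\gamma_i\in\mathbb R$ are independent standard Gaussians. The numbers $v_i=\langle u_i,\zeta_i\rangle$ are independent Cauchy variables with scales $w_i$. Their sum $\langle u,\zeta\rangle$ is Cauchy with scale $W$.

Given a threshold $\Gamma>0$, let $S=\{i:|v_i|\geqslant\Gamma\}$. Each index belongs to $S$ independently, with probability $p_i=\frac2\pi\arctan(w_i/\Gamma)$. Put $\omega(t)=\pi/(2\arctan t)-1$, so that $\omega(w_i/\Gamma)=(1-p_i)/p_i$ when $w_i>0$. The sampled model is

$$\ell(z)=\begin{cases}Y(y)-Y(z)+\frac1{12}|Y(z)|,&S=\emptyset,\\[1mm] \omega(w_i/\Gamma)\big(X_i(z)+\frac1{12}(X_i(z))_+\big),&S=\{i\},\\[1mm] 0,&|S|\geqslant2.\end{cases} \tag{2.7}$$

**Lemma 2.4.** *Suppose that $\Gamma\geqslant W+B$ and $y\in\mathcal E_\mu(\kappa/96)$. Then $\mathbb E_S\ell=P_0\mathcal L$ for a number $P_0\in[1/3,1]$. Moreover, $\mathbb E_\mu\exp(\kappa|\ell|/(3\Gamma))\leqslant2$ for every possible $S$.*

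*Proof.* Let $P_0=\prod_i(1-p_i)\geqslant1-2W/(\pi\Gamma)\geqslant1/3$. Then $\mathbb P(S=\emptyset)=P_0$ and $\mathbb P(S=\{i\})=P_0p_i/(1-p_i)$. Blocks with $w_i=0$ have $X_i=0$. This proves the first claim.

Let $\rho=\kappa/96$. If $S=\emptyset$, then (2.6) gives $\|Y(y)-Y\|_\mu+\frac1{12}\|Y\|_\mu\leqslant(1+\rho+\frac1{12})B\leqslant3\Gamma$. If $S=\{i\}$, we use $\omega(t)\leqslant2/t$ on $(0,1]$ and $\|X_i\|_\mu\leqslant(1+\rho)w_i$. In both cases $|\ell|\leqslant|Z_1|+|Z_2|$ for affine functions with $\|Z_1\|_\mu+\|Z_2\|_\mu\leqslant3\Gamma$. Now apply (2.1) and the convexity of the exponential. □

To find $S$ without inspecting all blocks, we use the following result of Charikar et al. [6].

**Theorem 2.5** (Count sketch). *Let $k\geqslant1$ be an integer and $0<\beta<1/2$. There is a random matrix $\Pi$ with entries in $\{0,\pm1\}$ and $O(k\ln(m/\beta))$ rows, together with estimates $\hat v_1,\dots,\hat v_m$, each a median of signed entries of $\Pi v$, such that the following holds. For every fixed $v\in\mathbb R^m$, with probability at least $1-\beta$,*
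$$\max_i|\hat v_i-v_i|\leqslant\|v_{-k}\|/\sqrt k .$$
*Here $v_{-k}$ is $v$ without its $k$ entries of largest modulus.*

If each entry of $\Pi v$ is known only within an error $e$, these medians change by at most $e$.

### 2.4 Difference quotients

Define the norm $|v|_\Sigma=\sum_i\|\Sigma_i^{-1/2}v_i\|_1$ on $\mathbb R^N$. Its unit ball is the convex hull of the vectors $\pm b$, where $b$ runs over the $N$ columns of the matrices $\Sigma_i^{1/2}$, each placed in its own block. For a step $h>0$, put $\Delta_y(0)=0$ and

$$\Delta_y(v)=\frac{|v|_\Sigma}{h}\Big(\tilde f\big(y+hv/|v|_\Sigma\big)-\tilde f(y)\Big)\qquad(v\neq0).$$

**Lemma 2.6.** *Let $\beta,\delta,\tau\in(0,1)$, $J\geqslant1$ and $G\geqslant2^{-J}LR$, and suppose that*
$$h\leqslant\frac{\beta\delta\tau}{4N(J+2)},\qquad \nu\leqslant\frac{\tau hG}{2}.$$
*Fix $g^0$ with $\|g^0\|\leqslant L$, and let $y=\bar y+\delta\Sigma^{1/2}\xi$ with $\xi$ standard Gaussian. With probability at least $1-\beta$, the function $f$ is differentiable at $y$ and, for all $v$ and all admissible evaluation errors,*
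$$|\Delta_y(v)-\langle\nabla f(y),v\rangle|\leqslant2\tau(W+G)|v|_\Sigma, \tag{2.8}$$
*where $W=\sum_i\|\Sigma_i^{1/2}(\nabla f_i(y_i)-g_i^0)\|$.*

*Proof.* The coordinates of $\Sigma_i^{-1/2}(y_i-\bar y_i)$ are independent $N(0,\delta^2)$ variables. Hence each $f_i$ is almost surely differentiable at $y_i$.

Fix a column $b$ in block $i$. Let $s$ be the corresponding coordinate, and condition on the other coordinates of that block. Let $q(s)$ be the right derivative of $f_i$ along $b$, minus $\langle g^0,b\rangle$. Then $q$ is nondecreasing, and $|q|\leqslant2LR$ because $\|b\|\leqslant R$.

Put $\Psi(t)=\operatorname{sign}(t)\ln(1+|t|/G)$. The function $\Psi\circ q$ is nondecreasing with total variation at most $2(J+2)$. Therefore
$$\mathbb E\big[\Psi(q(s+h))-\Psi(q(s-h))\big]\leqslant\frac{4h(J+2)}{\delta\sqrt{2\pi}} .$$
By Markov's inequality, this increment is at most $\tau/2$ except with probability $\beta/N$. In that case $G+|t|\leqslant e^{\tau/2}(G+|q(s)|)$ for $t\in[q(s-h),q(s+h)]$. Since $\Psi'(t)=1/(G+|t|)$ and $|q(s)|\leqslant W$, we get
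$$q(s+h)-q(s-h)\leqslant\tau(W+G).$$

With probability at least $1-\beta$, this holds for all $N$ columns. Then
$$0\leqslant f(y+hv)-f(y)-h\langle\nabla f(y),v\rangle\leqslant\tau h(W+G)$$
for $v=\pm b$, and by convexity for all $|v|_\Sigma\leqslant1$. The evaluation errors add at most $2\nu|v|_\Sigma/h\leqslant\tau G|v|_\Sigma$ to the error of the quotient. □

## 3 A derivative-free block sampling algorithm

We first fix the parameters, with no attempt to optimize constants. Let $J$ be the least positive integer with $2^J\geqslant80(J+3)LR/\varepsilon$, and set

$$G_{\min}=2^{-J}LR,\qquad \eta=\frac{\kappa^3}{20000},\qquad \alpha=\frac{\eta\kappa}{1152},\qquad \bar V=80r(J+3),$$

$$T=\lceil\bar V/\alpha\rceil,\qquad \beta=\frac1{400(T+1)},\qquad M=\frac{(r+2)(\bar V+1)}{\kappa^2},\qquad H=3+\ln\frac1\beta .$$

Let $n_0=O(\ln(1/\beta))$ be an odd integer such that the median modulus of $n_0$ independent standard Cauchy variables lies in $[0.9,1.1]$ with probability at least $1-\beta$. Such an integer exists by Hoeffding's inequality. Finally, set

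$$Z=\frac{N^2n_0}{\beta},\qquad \theta=\min\Big\{\frac{\beta}{2Z},\ \frac{\eta\beta^2}{78m^2MN}\Big\},\qquad \tau=\frac{\theta\beta}{6NM},$$

$$\delta=\frac{\kappa}{96}\sqrt{\frac\beta N},\qquad h=\frac{\beta\delta\tau}{4N(J+2)} .$$

To *install* a point $a$ as anchor, we store it together with the matrix $\Sigma$ used to draw it. All quotients $\Delta_a$ use this stored matrix. We evaluate $\Delta_a$ on the $r$ principal semi-axes of the corresponding ellipsoid $\mathcal E_\mu(1)$ and extend linearly. Applying the resulting linear form to $a-z$ gives an affine approximation $\hat Y(z)$ of $Y(z)$.

To *measure* $\langle u,v\rangle$ means to compute $\Delta_y(v)-\Delta_a(v)$, which takes four evaluations. To *abort* means to return an arbitrary point of $C$.

**Algorithm 3.1** (Derivative-free block sampling).

**Step 0** (Initialization). Let $\mu$ be uniform on $K=C$, and set $G=LR$ and $j=0$. Draw a point as in Step 1 and install it as the anchor $a$.

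**Step 1** (Trial point). Compute $\bar y$ and $\Sigma$ from $\mu$, and draw a standard Gaussian $\xi\in\mathbb R^N$. Abort if $\delta\|\xi\|>\kappa/96$. Otherwise set $y=\bar y+\delta\Sigma^{1/2}\xi$.

**Step 2** (Scale). Measure $\langle u,\zeta\rangle$ for $n_0$ independent Cauchy directions, and let $\hat W$ be the median modulus of the results. Set $\Gamma=2(\hat W+\|\hat Y\|_\mu+G)$.

**Step 3** (Select a block). Draw a new Cauchy direction $\zeta$, which defines $v_i=\langle u_i,\zeta_i\rangle$. Draw the matrix $\Pi$ of Theorem 2.5 with $k=\lceil64H\rceil$. Each entry of $\Pi v$ has the form $\langle u,(\sigma_i\zeta_i)_i\rangle$ with $\sigma_i\in\{0,\pm1\}$; measure all of them. Call $i$ a candidate if $|\hat v_i|\geqslant3\Gamma/4$, and abort if there are more than $4H$ candidates. Measure $v_i$ for each candidate. Let $\hat S$ consist of those whose measured modulus is at least $\Gamma$.

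**Step 4** (Compute the model). If $\hat S=\{i\}$, measure the $n_i$ coordinates of $\Sigma_i^{1/2}u_i$ to obtain $\hat u_i$, and abort if $\hat u_i=0$. Define $\hat\ell$ by (2.7), with $\hat S,\hat Y,\hat u_i$ in place of $S,Y,u_i$.

**Step 5** (Update the density). Let $K^+=K\cap\mathcal E_\mu(M)$, and let $\mu^+$ be the probability density on $K^+$ proportional to $\mu\exp(-\eta\hat\ell/\Gamma)$.

**Step 6** (Update the anchor). With probability $\eta G/(6r\Gamma)$, install $y$ as the anchor, halve $G$ and increase $j$ by one.

**Step 7** (Stopping test). If $j=J$, return the anchor. If $T$ iterations have been made, abort. Otherwise set $(K,\mu)=(K^+,\mu^+)$ and go to Step 1.

**Remark 3.2.** The function $\hat\ell$ is convex, so $\mu$ remains log-concave. By Lemma 2.2(i), $K$ remains $r$-dimensional and all trial points and anchors are feasible.

**Remark 3.3.** Every evaluation is made within distance $hR$ of $C$. With exact values, $h$ may be decreased at will, so the constraint violation can be made arbitrarily small. It also suffices that the convex function $f$ be $L$-Lipschitz within distance $R$ of $C$. In the analysis one then replaces $f_i$ by $\inf_t\{f_i(t)+L\|\cdot-t\|\}$ and $L$ by $L\sqrt m$, which changes no evaluated value.

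## 4 Complexity analysis

The analysis needs one condition on the evaluation errors.

**Assumption 4.1.** $\nu\leqslant\tau hG_{\min}/2$.

Assumptions 2.1 and 4.1 are in force in the next three lemmas. We call an iteration *successful* if it has the following properties.

- (S1) Step 1 does not abort, and the conclusion of Lemma 2.6 holds with $g^0=\nabla f(a)$.
- (S2) $W+B+G\leqslant\Gamma\leqslant4(W+B+G)$.
- (S3) Steps 3 and 4 do not abort, and $|\hat\ell-\ell|\leqslant\eta\Gamma$ on $K^+$. Here $\ell$ is the exact model (2.7) for the direction drawn in Step 3.
- (S4) If the anchor is replaced, then $\Gamma\leqslant G/\beta$, with $G$ taken before it is halved.

The initialization is successful if it satisfies (S1) with $g^0=0$. A history is *clean* if its initialization and all its iterations are successful.

We first show that the measurements are accurate, even though the anchor uses an old covariance matrix.

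**Lemma 4.2.** *After a clean history, $|\hat Y-Y|\leqslant2\theta NG$ on $K$. If (S1) also holds in the current iteration, every measurement of $\langle u,v\rangle$ has error at most $\theta(W+G)|v|_\Sigma$.*

*Proof.* Let $\mu'$ be the density used to draw $a$, and let $\Sigma'$ be its covariance. We claim that
$$|\Delta_a(v)-\langle\nabla f(a),v\rangle|\leqslant(4\tau/\beta)G|v|_{\Sigma'} . \tag{4.1}$$
For the initial anchor this follows from (2.8), because there $W\leqslant L(\operatorname{tr}\Sigma')^{1/2}\leqslant LR=G$. For later anchors it follows from (2.8), (S2) and (S4), since $G$ has been halved once.

We have $K\subseteq\mathcal E_{\mu'}(M)$. This follows from Step 5, or from $M\geqslant r+1$ for the initial anchor. Hence $\Sigma_i\preceq M^2\Sigma_i'$ and $|v|_{\Sigma'}\leqslant NM|v|_\Sigma$. Adding (4.1) and (2.8) proves the second statement.

Each semi-axis $b$ of $\mathcal E_{\mu'}(1)$ has $|b|_{\Sigma'}\leqslant N$. For $z\in K$, the coefficients of $a-z$ in the basis of semi-axes have $\ell_1$-norm at most $2M\sqrt r$. By (4.1),
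$$|\hat Y(z)-Y(z)|\leqslant8\tau NM\sqrt r\,G/\beta\leqslant2\theta NG.\qquad\square$$

**Lemma 4.3.** *The initialization is successful with probability at least $1-2\beta$. Given a clean history, the next iteration is successful with probability at least $1-10\beta$.*

*Proof.* Since $\mathbb E\|\xi\|^2=N$, Step 1 aborts with probability at most $\beta$. By Lemma 2.6, (S1) thus fails with probability at most $2\beta$. This also covers the initialization. Assume from now on that (S1) holds.

The coordinates of $\Sigma_i^{-1/2}\zeta_i$ are standard Cauchy, and such a variable exceeds $t$ in modulus with probability at most $1/t$. So, except with probability $\beta$, all directions in Step 2 have $|\zeta|_\Sigma\leqslant Z$. Except with a further probability $\beta$, the exact median lies in $[0.9W,1.1W]$. As $\theta Z\leqslant0.1$ and $2\theta N\leqslant0.1$, Lemma 4.2 gives
$$|\hat W-W|\leqslant0.2W+0.1G,\qquad \big|\|\hat Y\|_\mu-B\big|\leqslant0.1G .$$
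This implies (S2).

Now fix $y$ and $\Gamma$ satisfying (S1) and (S2). Each of the following five statements fails with probability at most $\beta$.

(a) The direction in Step 3 has $|\zeta|_\Sigma\leqslant Z$. This follows as above.

(b) $\sum_i\min\{v_i^2/\Gamma^2,1\}\leqslant H$. Indeed, the terms are independent and lie in $[0,1]$. The $i$-th has mean at most $\int_0^1 2w_i/(\pi\Gamma\sqrt t)\,dt=4w_i/(\pi\Gamma)$. The exponential of the sum therefore has mean at most $\exp(4(e-1)/\pi)\leqslant e^3$, and Markov's inequality applies.

(c) The conclusion of Theorem 2.5 holds for the exact vector $\Pi v$.

(d) No $|v_i|$ lies within $\theta Z\Gamma$ of $\Gamma$. Indeed, the density of $|v_i|$ is at most $w_i/\Gamma^2$ on $[0.9\Gamma,\infty)$, so the failure probability is at most $2\theta Z\leqslant\beta$.

(e) Every $i\in S$ has $w_i\geqslant\beta\Gamma/m$. This follows from $p_i\leqslant w_i/\Gamma$.

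Suppose that (a)–(e) hold. All measurements in Step 3 have error at most $\theta Z\Gamma\leqslant\Gamma/10$. By (b), $|S|\leqslant H$ and $\|v_{-k}\|^2\leqslant H\Gamma^2$. Thus $|\hat v_i-v_i|\leqslant\Gamma/8+\Gamma/10<\Gamma/4$ for all $i$. Every element of $S$ is a candidate, and every candidate has $|v_i|\geqslant\Gamma/2$. By (b) there are at most $4H$ candidates, and by (d) we have $\hat S=S$.

If $|S|\geqslant2$, then $\hat\ell=\ell$. If $S=\emptyset$, then $|\hat\ell-\ell|\leqslant6\theta NG\leqslant\eta\Gamma$ on $K$. If $S=\{i\}$, then $\|\Sigma_i^{1/2}(\hat u_i-u_i)\|\leqslant N\theta\Gamma$. On $K^+$ we consequently have
$$|X_i|\leqslant2M\Gamma,\qquad |\hat X_i-X_i|\leqslant2MN\theta\Gamma .$$
The exact and computed arguments of $\omega$ differ by at most $N\theta$, and by (e) both lie in $[\beta/(2m),2]$. In particular, $\hat u_i\neq0$. On $(0,2]$ we have $0<\omega(t)\leqslant4/t$ and $|\omega'(t)|\leqslant7/t^2$. Hence
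$$|\hat\ell-\ell|\leqslant\frac{13}{12}\Big(\frac{8m}{\beta}\cdot2MN\theta\Gamma+\frac{28m^2}{\beta^2}N\theta\cdot2M\Gamma\Big)\leqslant\frac{78m^2MN\theta}{\beta^2}\Gamma\leqslant\eta\Gamma .$$
This proves (S3).

Finally, if $\Gamma>G/\beta$, the anchor is replaced with probability at most $\beta$. The total failure probability is at most $(2+2+5+1)\beta$. □

We now introduce the potential function. Let $x^*$ be a minimizer, put $\varepsilon_*=G_{\min}/24$, and let $\mu_*$ be uniform on
$$C_*=x^*+\frac{\varepsilon_*}{LR}(C-x^*).$$
Then $f\leqslant f^*+\varepsilon_*$ on $C_*$, as required in Section 2.2. Define

$$V=\mathrm{KL}(\mu_*\|\mu)+r\,\frac{D(a)}G+r(J-j). \tag{4.2}$$

All three terms are nonnegative. After a successful initialization,
$$V\leqslant r\ln(24\cdot2^J)+2r+rJ\leqslant r(2J+6)=\bar V/40. \tag{4.3}$$

**Lemma 4.4.** *Consider a clean history with $j<J$ and $V\leqslant\bar V$. Let $V^+$ be the potential after the next iteration if that iteration is successful, and let $V^+=0$ otherwise. Then $\mathbb EV^+\leqslant V-\alpha$.*

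*Proof.* Condition on Steps 1 and 2. If (S1) or (S2) fails, then $V^+=0\leqslant V-\alpha$, because $V\geqslant r\geqslant\alpha$. So assume that both hold.

Since $V$ is finite, $C_*\subseteq K$. Lemma 2.2(iii) and the choice of $M$ then give $C_*\subseteq K^+$.

Let $\mu^\circ$ be the density that Step 5 would produce from the exact model $\ell$. Let $V^\circ\geqslant0$ be the potential formed with $\mu^\circ$ and the outcome of Step 6. For this purpose we toss the coin of Step 6 even after an abort. In a successful iteration, (S3) gives $|\ln(\mu^+/\mu^\circ)|\leqslant2\eta^2$ on $K^+$. Hence, in every case,
$$V^+\leqslant V^\circ+2\eta^2. \tag{4.4}$$

By Lemma 2.4, we may apply Lemma 2.2(ii) with $s=3\Gamma/\kappa$ and $\lambda=\eta/\Gamma$. This gives
$$\begin{aligned}\mathrm{KL}(\mu_*\|\mu^\circ)-\mathrm{KL}(\mu_*\|\mu)&=\frac\eta\Gamma\mathbb E_{\mu_*}\ell+\ln\mathbb E_\mu\big[\mathbf 1_{K^+}e^{-\eta\ell/\Gamma}\big]\\ &\leqslant\frac\eta\Gamma\big(\mathbb E_{\mu_*}\ell-\mathbb E_\mu\ell\big)+\frac{9\eta^2}{\kappa^2}.\end{aligned}$$
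Average over $S$, using Lemmas 2.3 and 2.4, the bounds $1/3\leqslant P_0\leqslant1$, and (2.3). The expected change of the first term of (4.2) is at most
$$\frac\eta\Gamma\Big(-\frac{D(y)}3+\frac{D(a)}6+2\varepsilon_*-\frac{\kappa}{144}(W+B)\Big)+\frac{9\eta^2}{\kappa^2}. \tag{4.5}$$

By Step 6, the expected change of the other two terms is
$$\frac{\eta G}{6r\Gamma}\cdot r\Big(\frac{2D(y)}G-\frac{D(a)}G-1\Big)=\frac\eta\Gamma\Big(\frac{D(y)}3-\frac{D(a)}6-\frac G6\Big). \tag{4.6}$$

The unknown quantities $D(y)$ and $D(a)$ cancel in the sum of (4.5) and (4.6). Using $2\varepsilon_*\leqslant G/12$, (S2) and (4.4), we conclude that
$$\mathbb EV^+-V\leqslant-\frac{\eta\kappa}{144}\cdot\frac{W+B+G}{\Gamma}+\frac{11\eta^2}{\kappa^2}\leqslant-\frac{\eta\kappa}{576}+\frac{11\eta\kappa}{20000}\leqslant-\alpha.\qquad\square$$

We can now prove the main result.

**Theorem 4.5.** *There is an absolute constant $c_0$ with the following property. Suppose that Assumption 2.1 holds, put $\Lambda=\ln(eLR/\varepsilon)$, and let $\nu\leqslant\varepsilon(2N\Lambda)^{-c_0}$. Then Algorithm 3.1 makes*
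$$O\big(r\,(d+\ln^2(2N\Lambda))\,\Lambda\big)$$
*evaluations of $f$. With probability at least $9/10$, it returns $x\in C$ with $f(x)-f^*\leqslant\varepsilon$.*

*Proof.* We have $J=O(\Lambda)$, and the minimality of $J$ gives $G_{\min}>\varepsilon/(160(J+2))$. Since $r,m\leqslant N$, the quantities $M$, $Z$, $1/\beta$, $1/\theta$, $1/\tau$, $1/\delta$ and $1/h$ are bounded by fixed powers of $2N\Lambda$. Thus Assumption 4.1 holds for a suitable $c_0$.

There are at most $T=O(r\Lambda)$ iterations, each using $O(d+H\ln(m/\beta))$ evaluations. There are at most $J+1$ installations, each using $O(r)$ evaluations. This gives the stated count.

Let $V_t$ be the potential after $t$ iterations if the history is clean, and let $V_t=0$ otherwise. Let $t_*$ be the first $t$ at which the history is not clean, or $V_t>\bar V$, or $j=J$, or $t=T$. Lemma 4.4 and (4.3) give
$$\mathbb EV_{t_*}+\alpha\,\mathbb Et_*\leqslant\bar V/40 .$$
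Hence each of the events $V_{t_*}>\bar V$ and $t_*=T$ has probability at most $1/40$. By Lemma 4.3, the history fails to be clean with probability at most $10\beta(T+1)=1/40$.

Outside these three events, the algorithm stops with $j=J$ and $V\leqslant\bar V$. By (2.3) and (4.2),
$$f(a)-f^*\leqslant D(a)\leqslant\bar VG_{\min}/r=80(J+3)2^{-J}LR\leqslant\varepsilon.\qquad\square$$

We next turn to nonconvex objectives and nonlinear equality constraints, as in [21]. We use the known device of proximal steps in the tangent space (see, e.g., [7]).

Let $\mathcal M=\{x:c(x)=0\}$ be compact and of dimension $r\geqslant1$. Here $c$ is a known $C^2$ map whose Jacobian $c'(x)$ has full row rank on $\mathcal M$. Choose $\chi>0$ such that
$$\operatorname{dist}(x+s,\mathcal M)\leqslant\chi\|s\|^2\qquad\text{for } x\in\mathcal M,\ s\in\ker c'(x).$$
Suppose that $f$ is separable with blocks of size at most $d$, that it is $L$-Lipschitz, and that $f+\frac\varrho2\|\cdot\|^2$ is convex for some $\varrho\geqslant0$. Put $\lambda=2\varrho+4L\chi$, and let $s(x)$ minimize
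$$\varphi_x(s)=f(x+s)+\tfrac\lambda2\|s\|^2\qquad\text{over } s\in\ker c'(x).$$
Then $g+c'(x)^{\mathrm T}p=-\lambda s(x)$ for some Clarke subgradient $g\in\partial f(x+s(x))$ and some multiplier $p$. So $\lambda\|s(x)\|$ measures the violation of the first-order conditions.

**Corollary 4.6.** *In this setting, suppose that values of $f$ are exact, and that $x^0\in\mathcal M$ and $F\geqslant f(x^0)-\min_{\mathcal M}f$ are given. For $0<\varepsilon\leqslant L$, a point $x\in\mathcal M$ with $\lambda\|s(x)\|\leqslant\varepsilon$ can be found with probability at least $9/10$ using $\widetilde O(rd(1+\lambda F/\varepsilon^2))$ evaluations.*

*Proof.* The function $\varphi_x$ is separable and $(\lambda/2)$-strongly convex, and $\|s(x)\|\leqslant L/\lambda$. By Theorem 4.5 and Remark 3.3, we can minimize it over the ball of radius $L/\lambda$ in $\ker c'(x)$, to accuracy $\varepsilon^2/(256\lambda)$, with $\widetilde O(rd)$ evaluations. The result $\hat s$ satisfies $\|\hat s-s(x)\|\leqslant\varepsilon/(8\lambda)$.

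If $\|\hat s\|\leqslant7\varepsilon/(8\lambda)$, return $x$. Otherwise move to a point $x^+\in\mathcal M$ nearest to $x+\hat s$. Then
$$f(x^+)\leqslant\varphi_x(\hat s)-\frac\lambda4\|\hat s\|^2\leqslant f(x)+\frac{\varepsilon^2}{256\lambda}-\frac{49\varepsilon^2}{256\lambda}.$$
Thus at most $1+16\lambda F/(3\varepsilon^2)$ subproblems are needed. Solving each a logarithmic number of times and keeping the best value makes the total failure probability at most $1/10$. □

## 5 Lower bounds

We say that a randomized algorithm *solves* (1.1) on $C$ if it returns a feasible $\varepsilon$-minimizer with probability at least $9/10$, for every objective and every oracle allowed by Assumption 2.1. It may evaluate $f$ anywhere in $\mathbb R^N$.

The first result shows that the factor $r$ is needed on every feasible set.

**Proposition 5.1.** *Suppose that $C$ contains a ball of radius $\rho$ in its affine hull and that $\varepsilon\leqslant L\rho^2/(1600\,r\sqrt N R)$. Every algorithm that solves (1.1) on $C$ makes at least $r$ evaluations in the worst case, even if $\nu=0$.*

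*Proof.* After translation and scaling, the ball is centered at $0$, $R=1$ and $L=2\sqrt N$. Let $\psi(t)=t^2/2$ for $|t|\leqslant1$ and $\psi(t)=|t|-1/2$ otherwise. Take $f(x)=\sum_l\psi(x^{(l)})-\langle z,x\rangle$, where the sum is over all $N$ coordinates. Let $z$ be a centered Gaussian in the span of $C$, with variance $\sigma^2=\rho^2/(100r)$ in each direction.

With probability at least $0.99$ we have $\|z\|\leqslant\rho$. In that case $f$ is admissible and $f(x)-f^*=\|x-z\|^2/2$ on $C$. Since $\varepsilon\leqslant\sigma^2/8$, the output must lie within $\sigma/2$ of $z$.

Each evaluation reveals one linear functional of $z$. After at most $r-1$ of them, the conditional law of $z$ is Gaussian with variance $\sigma^2$ in some direction. So the output lies within $\sigma/2$ of $z$ with probability at most $0.4$. This is less than $0.99\cdot0.9$. □

The second result shows that the product $rd$ is needed.

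**Theorem 5.2.** *There are absolute constants $c_1,c_2>0$ with the following property. For all $1\leqslant d\leqslant r$, there are a partition of $\mathbb R^r$ into blocks of size at most $d$ and a convex body $C\subset\mathbb R^r$ such that, for*
$$L=R=1,\qquad \varepsilon\leqslant(2r)^{-c_1},\qquad \nu\geqslant\varepsilon^{3/2},$$
*every algorithm that solves (1.1) on $C$ makes at least $c_2rd$ evaluations in the worst case.*

*Proof.* For $d=1$, apply Proposition 5.1 to a cube. Let $d\geqslant2$, and put
$$p=\lfloor r/d\rfloor,\qquad n=\lfloor d/2\rfloor,\qquad s=\varepsilon^{9/10},\qquad t=\varepsilon^{7/10},\qquad Q=\lceil10^{-8}r\rceil .$$
We may assume that $\nu=\varepsilon^{3/2}$. All comparisons below between powers of $r$ and of $\varepsilon$ hold when $c_1$ is large enough. Suppose that an algorithm makes at most $k\leqslant nQ/40$ evaluations. We show that it does not solve the problem. This suffices, since $n\geqslant d/3$.

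*The instances.* Take $p$ blocks of size $d$, and put any remaining variables in one further block with zero cost. Let $C$ be the product of the unit balls of the blocks. For $i\leqslant p$, define
$$f_i(x_i)=\max\big\{\|A_ix_i\|_\infty-s,\ \ s\langle b_i,x_i\rangle,\ \ 2\|x_i\|-3\big\}.$$
The $n$ rows of $A_i$ are uniform in the unit ball of $\mathbb R^d$, and $b_i\sim N(0,\sigma^2I)$ with $\sigma^2=1/(100r)$. All these vectors are independent.

Call the instance *valid* if $\|b_i\|\leqslant1$ for all $i$. This has probability at least $0.99$. A valid instance is $2\sqrt r$-Lipschitz, and $C$ has diameter at most $2\sqrt r$. In view of the rescaling to $L=R=1$, it suffices to rule out accuracy $4r\varepsilon$ with errors at most $\nu$.

*The oracle.* The oracle keeps a subspace $U_i\subseteq\mathbb R^d$ for each $i\leqslant p$, initially $\{0\}$. Given a query $x$, it treats the blocks in turn.

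- If $\|x_i\|\geqslant3$ or $\|A_ix_i\|_\infty\geqslant4s$, it omits the middle term of $f_i$. For a valid instance this causes no error.
- Otherwise, if $\operatorname{dist}(x_i,U_i)>t$, it first replaces $U_i$ by $U_i+\mathbb Rx_i$. We call this a *discovery*. Whether or not a discovery occurs, it then replaces $x_i$ in the middle term by its projection on $U_i$. For a valid instance the error is at most $st$.

Blocks with $\|x_i\|\geqslant3$ contribute the known value $2\|x_i\|-3$. The oracle rounds the sum of the other contributions to the nearest multiple of $\nu$, and returns the total. For a valid instance, the total error is at most $pst+\nu/2\leqslant\nu$. The sum being rounded then lies in $[-p,3p]$, so each query has at most $4r/\nu+2\leqslant\varepsilon^{-2}$ possible answers.

We also let the oracle process the output $\hat x$ as a final query, whose answer is not used. Fix the random choices of the algorithm.

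*There are few discoveries.* Fix vectors $z_1,\dots,z_q\in\mathbb R^d$, each at distance more than $t$ from the span of its predecessors. Within their span, the set $\{w:|\langle w,z_l\rangle|<4s\text{ for all }l\}$ has volume at most $(8s/t)^q$. The projection of a row of $A_i$ on this span has density at most $d^q$. Indeed, the volume of the unit ball in $\mathbb R^{l-1}$ is at most $l$ times that in $\mathbb R^l$. Hence
$$\mathbb P\big(\|A_iz_l\|_\infty<4s\text{ for all }l\big)\leqslant(8ds/t)^{nq}.$$

On valid instances, the sequence of queries belongs to a fixed list of at most $\varepsilon^{-2k}$ sequences. The positions of the first $Q$ discoveries can be chosen in at most $((k+1)p)^Q\leqslant(2r^3)^Q$ ways. By the union bound, the probability that the instance is valid and at least $Q$ discoveries occur is at most
$$\varepsilon^{-2k}(2r^3)^Q(8d\varepsilon^{1/5})^{nQ}\leqslant\varepsilon^{-2k+nQ/10}\leqslant\varepsilon^{1/20}\leqslant0.01 .$$

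*Few discoveries reveal little.* Write $P_U$ for the orthogonal projection on $U$. The answers depend on the $b_i$ only through the vectors $P_{U_i}b_i$. Each discovery reveals one number $\langle b_i,e\rangle$. The unit vector $e$ is orthogonal to the previous $U_i$, and is determined by the matrices and the numbers revealed earlier. Thus the revealed numbers form an initial segment of a sequence of independent $N(0,\sigma^2)$ variables.

The sum of the first $Q-1$ squares has mean at most $10^{-10}$. By Markov's inequality, outside an event of probability $0.01$, fewer than $Q$ discoveries imply
$$\Big(\sum_i\|P_{U_i}b_i\|^2\Big)^{1/2}\leqslant10^{-4}. \tag{5.1}$$

On the other hand, $\sigma^{-2}\sum_i\|P_{\ker A_i}b_i\|^2$ is chi-square with $l=p(d-n)\geqslant r/4$ degrees of freedom. The Chernoff bound gives $\mathbb P(\chi_l^2\leqslant10^{-4}l)\leqslant(10^{-4}e)^{l/2}\leqslant0.02$. So, with probability at least $0.98$,
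$$\Big(\sum_i\|P_{\ker A_i}b_i\|^2\Big)^{1/2}\geqslant5\cdot10^{-4}. \tag{5.2}$$

*The output is inaccurate.* With probability at least $0.95$, the instance is valid and both (5.1) and (5.2) hold. Suppose that in this case $\hat x\in C$ is a $4r\varepsilon$-minimizer. Since $C$ is a product, each $\hat x_i$ is a $4r\varepsilon$-minimizer of its own block. Comparing it with the unit vector opposite to $P_{\ker A_i}b_i$ gives
$$f_i(\hat x_i)\leqslant-s\|P_{\ker A_i}b_i\|+4r\varepsilon .$$
In particular, $\|A_i\hat x_i\|_\infty\leqslant s+4r\varepsilon<4s$, so $\hat x_i$ lies within distance $t$ of the final $U_i$. Therefore
$$\|P_{\ker A_i}b_i\|\leqslant-\langle b_i,\hat x_i\rangle+4r\varepsilon/s\leqslant\|P_{U_i}b_i\|+t+4r\varepsilon^{1/10}.$$
Taking Euclidean norms over $i$ contradicts (5.1) and (5.2), because $\sqrt r\,(t+4r\varepsilon^{1/10})<4\cdot10^{-4}$.

Averaging over its random choices, we find that the algorithm succeeds with probability at most $0.05$. An algorithm that solves the problem would succeed with probability at least $0.99\cdot0.9$. □

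**Remark 5.3.** In Theorem 5.2 we have $N=r$. If $c_1$ is large enough, then $\varepsilon^{3/2}\leqslant\varepsilon(2N\Lambda)^{-c_0}$ whenever $\varepsilon\leqslant(2r)^{-c_1}$. Theorems 4.5 and 5.2 therefore apply to the same oracle, with $\nu=\varepsilon^{3/2}$, and their bounds agree up to logarithmic factors for all $d\leqslant r$.

## 6 Conclusions

For Lipschitz convex separable objectives on a known convex set, the number of evaluations is governed by the dimension of the feasible set times the block size. The number of blocks enters only through logarithms. With small evaluation errors and polynomially small accuracy, the order $rd$ is optimal up to logarithmic factors. With exact values and small accuracy, it is optimal in the same sense on every feasible set when the block size is bounded.

Three questions remain. We have not proved the lower bound $\Omega(rd)$ for exact values and growing $d$. We do not know whether the upper bound survives if the total may be evaluated only at feasible points. Finally, the algorithm uses exact means and covariances of log-concave densities, and we have not analyzed the arithmetic cost of approximating them.
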